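# Successive Omniscience for General Sources: A Tight Worst-Case Factor with Helpers and a Necessity Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** In successive omniscience (SO), user subsets attain local omniscience on the way to the global one. The stages can be scheduled off line when the entropy function is known. We study general (one-shot) sources, whose users know the distribution but not the entropy function of the sample they have drawn. The number of users is fixed and the error must vanish. Let $\underline I$ be the information-spectrum version of the partition bound on the secret key rate.

With at least two active users and $h\ge1$ helpers, we show that a two-stage SO protocol attains omniscience at a sum-rate at least $\underline I/\lceil h/2\rceil$ below the source entropy. It also yields a secret key of rate $\underline I/\lceil h/2\rceil$. The factor is best possible for every $h$: there are non-memoryless sources on which no amount of interaction or private randomness does better. Hence $\underline I$ is the secrecy capacity of every general source if and only if $h\le2$.

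Without helpers, we construct for any chain of partitions a source on which SO is necessary. Every public-coin protocol that is optimal sample by sample passes through these partitions in order. At each of them, all blocks but at most one attain local omniscience up to a sublinear number of bits.

## I. Introduction

In communication for omniscience (CO) [1], the users in a finite set $V$ observe correlated data and broadcast until every *active* user knows all of it. The remaining users are *helpers*, who may transmit but need not decode. For memoryless sources, Csiszár and Narayan [1] proved that the source entropy minus the minimum sum-rate equals the secrecy capacity. They also bounded this quantity by a minimum over partitions of $V$. The bound is tight without helpers [2], and its tightness with helpers is studied in [2], [3].

Successive omniscience (SO) [4] allows certain complimentary subsets to attain local omniscience first at no extra cost. Ding, Sadeghi and Rakotoarivelo [5], [6] compute a multi-stage SO schedule from the principal sequence of partitions (PSP) of the entropy function, before any transmission. They offer it as an alternative to the protocol of Tyagi and Watanabe [7], which has no helpers and discovers the subsets by on-line decoding and feedback. In these works SO is one optimal strategy among many. This leaves open whether users who lack the entropy function are forced to proceed successively, and how well they can do with helpers.

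For a memoryless source, the entropy function can be estimated at negligible rate. The questions therefore belong to general sources [8], where the users have one long sample. For two users, the limits of data exchange [9] and key agreement [10] are then given by the memoryless formulas, with entropies replaced by entropy densities. The partition bound has such a version for any number of users [11]. A multiparty key agreement theorem also holds for individual strings, provided that their complexity profile is given to the users [12]. It is natural to expect that the entropy densities determine the limits in general. We show that this is so exactly when there are at most two helpers.

### A. Contributions

Let $S$ be the rate saved, relative to the source entropy, by an optimal omniscience protocol. Let $C_S$ be the secrecy capacity and $\underline I$ the partition bound. Both $S$ and $C_S$ are defined with vanishing error. Our main result is that every general source with $h\ge1$ helpers satisfies

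$$\frac{\underline I}{\lceil h/2\rceil}\le S\le C_S\le \underline I ,$$

and that for every $h$ some source has $S=C_S=\underline I/\lceil h/2\rceil>0$.

The lower bound is attained by two-stage SO (Theorem III.1). As in [7], the users send hashes until a subset can be decoded. The new ingredient is the analysis of the second stage, where helpers make the decodable subsets overlap.

The matching converse (Theorem IV.2) allows unlimited interaction and private randomness. Its source comes from a random construction and is not memoryless. Giving one user $\lceil\log h\rceil$ extra bits changes the entropy densities of this source by only $O(\log n)$, where $n$ is the sample length. Yet it multiplies $S$ and $C_S$ by $\lceil h/2\rceil$. So for $h\ge3$, the first-order behavior of the entropy densities determines neither quantity.

For systems without helpers, we prove a worst-case converse to multi-stage SO (Theorem V.1). On suitable sources, every sample-by-sample optimal public-coin protocol follows the PSP used in [6], apart from at most one block per stage.

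All results concern communication and secrecy. Our decoders use exhaustive search.

### B. Organization

Section II gives the model. Section III analyzes two-stage SO, and Section IV shows that its guarantee is tight. Section V proves the necessity of multi-stage SO. Longer proofs are in the appendices.

## II. System Model

Let $m=|V|$. Let $A\subseteq V$, with $|A|\ge2$, be the set of active users. Put $h=m-|A|$ and $\beta=\max\{1,\lceil h/2\rceil\}$.

A *general source* is a sequence of distributions $P=P_n$ of $Z_V=(Z_i:i\in V)$ on finite alphabets of size $2^{O(n)}$. All users know $P$, and user $i$ observes $Z_i$. The sets $V$ and $A$ stay fixed as $n\to\infty$, and "w.h.p." means with probability tending to one. Logarithms are binary.

The *realized entropy function* of a sample $z$ is

$$H_z(X)=-\log P(z_X),\qquad X\subseteq V .$$

Suppose that $P$ is a finite mixture with fixed positive weights, and that $P'$ is a component. Then, w.h.p. under $P'$,

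$$H_Z(X)=-\log P'(Z_X)+O(\log n).\tag{1}$$

Indeed, $P$ is at least a constant times $P'$, and $P'[P(Z_X)>nP'(Z_X)]\le1/n$.

### A. Omniscience and Secret Key Agreement

A *protocol* is a finite binary tree for each value of the public coins $W$. Each internal node belongs to a user. That user broadcasts a bit computed from its observation, its private coins, $W$ and the earlier bits. The transcript is $\tau$ and its length is $|\tau|$.

The *saving* $S$ is the supremum of all $\sigma$ for which there are protocols such that, w.h.p., all active users recover $Z_V$ and $|\tau|\le H_Z(V)-\sigma n$. If $H_Z(V)/n$ converges in probability to a constant $H$, the minimum sum-rate is $H-S$.

In key agreement, each $i\in A$ outputs $K_i\in\{0,1\}^\ell$. The *error* is the variational distance between the law of $(K_A,\tau,W)$ and the ideal law. Under the ideal law, all $K_i$ equal one uniform string independent of $(\tau,W)$. The *secrecy capacity* $C_S$ is the supremum of $\liminf \ell/n$ over protocols with vanishing error. Their length is not restricted.

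### B. The Partition Bound

Let $\Pi_A$ be the set of partitions of $V$ into at least two blocks, each containing an active user. For a set function $F$, put

$$I_A(F)=\min_{\mathcal P\in\Pi_A}\frac{\sum_{C\in\mathcal P}F(C)-F(V)}{|\mathcal P|-1},$$

and let $\underline I=\sup\{\sigma: I_A(H_Z)\ge\sigma n\text{ w.h.p.}\}$.

The next proposition follows from leftover hashing [13] and the converse of Tyagi and Watanabe [11]. Appendix A includes a proof for completeness.

**Proposition II.1.** *Every general source satisfies $S\le C_S\le\underline I$.*

## III. Two-stage Successive Omniscience

**Theorem III.1.** *Every general source satisfies $S\ge\underline I/\beta$. In particular, $S=C_S=\underline I$ if $h\le2$.*

We first allocate rates for a known submodular function. We then show that the users can carry out the allocation without knowing the function.

### A. Rate Allocation

Let $F$ be a nonnegative integer-valued submodular function with $F(\emptyset)=0$, and let $\kappa\ge0$ be an integer. For a vector $r$, write $r(X)=\sum_{i\in X}r_i$ and $d(X)=F(X)-r(X)$. A nonempty set $X$ is *tight* if $d(X)=\kappa$. It is *active* if it meets $A$.

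> **Algorithm 1: Two-stage SO**
>
> 1. Set $r_i=-\kappa$ for all $i\in V$.
> 2. *Stage 1.* For each $i\in V$ in turn: while no tight set contains $i$, increase $r_i$ by one.
> 3. *Stage 2.* For each helper $i$ in turn: while no active tight set contains $i$, increase $r_i$ by one.

Throughout Stage 1, $d(X)\ge\kappa$ for all nonempty $X$. Throughout Stage 2, this remains true for all active $X$. Stage 1 is the coordinate saturation underlying the parametric algorithm of [5], at the single value $\alpha=F(V)-\kappa$.

**Lemma III.2.** *If $I_A(F)\ge\beta\kappa$, then $V$ is tight at the end of Algorithm 1.*

*Proof.* At the end of Stage 1, every user lies in a tight set. By submodularity, intersecting tight sets have a tight union. The maximal tight sets at this time therefore partition $V$, and we call them *clusters*. At the end of Stage 2, every cluster $C$ has $d(C)\le\kappa$, with equality if $C$ is active. Let $h'\le h\le 2\beta$ be the number of clusters consisting only of helpers.

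If $X$ meets a cluster $C$, then

$$d(X\cup C)-d(X)\le d(C)-d(X\cap C)\le0 .$$

The last inequality holds at the end of Stage 1, and it is preserved when rates increase.

Let $U_1,\dots,U_k$ be the maximal active tight sets at the end of Stage 2. They cover $V$, and by the last display each is a union of clusters. No two of them share an active user, since their union would then be tight.

Suppose that $d(V)>\kappa$, so that $k\ge2$. Take any family of pairwise disjoint sets $U_j$, together with all active clusters outside them. This gives $q\ge2$ disjoint active tight sets and leaves some number $e$ of helper clusters uncovered. Attach these to the $q$ sets arbitrarily, to obtain $\mathcal P\in\Pi_A$. Since $d$ is subadditive on disjoint sets,

$$(q-1)\beta\kappa\le\sum_{C\in\mathcal P}d(C)-d(V)<(q+e-1)\kappa .$$

Hence

$$e>(\beta-1)(q-1).\tag{2}$$

In particular, no disjoint family of sets $U_j$ covers all helper clusters.

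Let $U_j$ contain $h_j$ helper clusters. Apply (2) to the family $\{U_j\}$, for which $q\ge k$. This gives

$$h_j\le h'-1-(\beta-1)(k-1).$$

If $k=2$, then $h_1+h_2\le2h'-2\beta\le h'$. Since $U_1$ and $U_2$ cover $V$, they must be disjoint, a contradiction.

If $k\ge3$, then $h_j\le1$ for all $j$. Choosing one $U_j$ for each helper cluster gives a disjoint family that covers them all, again a contradiction. ∎

### B. Implementation by Decoding

*Proof of Theorem III.1.* Put $\Delta=\lceil\sqrt n\rceil$. Call $z$ *typical* if $H_z(V)$ exceeds the logarithm of the joint alphabet size by at most $\Delta$, and

$$H_z(X)+H_z(Y)\ge H_z(X\cup Y)+H_z(X\cap Y)-\Delta\qquad\text{for all }X,Y.$$

The ratio $P(Z_X)P(Z_Y)/(P(Z_{X\cup Y})P(Z_{X\cap Y}))$ has mean at most one. The mean of $1/P(Z_V)$ is at most the alphabet size. By Markov's inequality, $Z$ is typical w.h.p. In particular, $0\le\underline I<\infty$.

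Define

$$F_z(X)=\lceil H_z(X)/\Delta\rceil+\varphi(|X|),\qquad\varphi(t)=t(2m+1-t).$$

For typical $z$, the first term violates submodularity by at most $2$. The second has slack $2|X\setminus Y||Y\setminus X|$. So $F_z$ is submodular and nondecreasing. Also $I_A(F_z)\ge I_A(H_z)/\Delta$, because $\sum_{C\in\mathcal P}\varphi(|C|)-\varphi(m)\ge2$ for $\mathcal P\in\Pi_A$.

Take $0<\sigma<\underline I/\beta$, or $\sigma=0$ if $\underline I=0$. Put $\kappa=\lfloor\sigma n/\Delta\rfloor$. Then $I_A(F_Z)\ge\beta\kappa$ w.h.p. When $\kappa=0$, this follows from submodularity.

The public coins assign independent uniform $\Delta$-bit hash blocks to each user and each possible observation. At every moment, user $i$ has broadcast the first $\max\{r_i,0\}$ blocks of $z_i$. Say that user $j$ *sees* $(X,y_X)$ if:

- $j\in X$ and $y_j=z_j$;
- $y_X$ agrees with all hashes sent by the users in $X$;
- $F_y(X)\le r(X)+\kappa$.

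The users run Algorithm 1 with the following tests. In Stage 1, user $i$ announces with one bit whether it sees any pair. In Stage 2, each active user announces whether it sees a pair with $i\in X$. At the end, each active user outputs a $y_V$ for which it sees $(V,y_V)$.

Fix a typical $z$ and consider the ideal run of Algorithm 1 on $F_z$. This run does not depend on the hashes, and it makes $O(\sqrt n)$ tests. The protocol is cut off if it exceeds that bound. At any test of the ideal run, a testing user $j\in X$ sees $(X,z_X)$ exactly when $X$ is tight.

We now bound the probability of seeing a wrong $y_X$. Let $Y\subsetneq X$ be the set on which $y_X$ agrees with $z$. Since $j\in Y$, we have $d(Y)\ge\kappa$. Therefore

$$P(z_Y)\le2^{-\Delta(r(Y)+\kappa-\varphi(|Y|)-1)},\qquad P(y_X)\ge2^{-\Delta(r(X)+\kappa-\varphi(|X|))}.$$

Since $\varphi(|X|)-\varphi(|Y|)\ge2$, there are at most $2^{\Delta(r(X\setminus Y)-1)}$ such candidates. Each matches the hashes with probability at most $2^{-\Delta r(X\setminus Y)}$. The same estimate applies to the final decoding. By a union bound, the protocol follows the ideal run and sees no wrong candidate, except with probability $O(\sqrt n\,2^{-\Delta})$.

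By Lemma III.2, w.h.p. $V$ ends up tight, and then all active users recover $z$. Each $V\setminus\{i\}$ is active, so $r_i\ge F_z(V)-F_z(V\setminus\{i\})\ge0$. The total length is therefore

$$\Delta r(V)+O(\sqrt n)=\Delta(F_z(V)-\kappa)+O(\sqrt n)\le H_z(V)-\sigma n+O(\sqrt n).$$

This proves $S\ge\underline I/\beta$. The statement for $h\le2$ follows from Proposition II.1. ∎

**Remark III.3.** Let $A=V$. Call a sequence of protocols *pointwise optimal* if, for every $\delta>0$, it attains omniscience w.h.p. with

$$|\tau|\le H_Z(V)-I_V(H_Z)+\delta n .$$

Such protocols always exist. Start with a value $\kappa=O(\sqrt n)$ that exceeds $F_z(V)$ for all typical $z$. Repeat Stage 1 with $\kappa$ lowered by one each time, without resetting $r$, until a fixed user announces that it sees a pair $(V,y_V)$. By Lemma III.2, this happens no later than $\kappa=\lfloor I_V(F_z)\rfloor$, and the estimates above still apply. This is a one-shot variant of the protocol in [7].

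## IV. Tightness of the Two-stage Guarantee

### A. Sparse Relations

Our converses use sparse relations that look like independent data on large product sets. The construction is the standard one for random extractors [14]. Related mixing properties are used in [15] to bound the communication needed for key agreement.

Let each user hold an $n$-bit string. A *line* is obtained by fixing the strings of all users but one.

**Lemma IV.1.** *Let $C_1,\dots,C_k$ be disjoint user sets, $\Omega_j\subseteq\{0,1\}^{n|C_j|}$, $\Omega=\prod_j\Omega_j$ and $0<p<1$. For $n\ge n_0(m)$, there is $R\subseteq\Omega$ such that:*

*(a) every box $B=\prod_jB_j\subseteq\Omega$ with $p|B|\ge n^4\max_j|B_j|$ satisfies $|R\cap B|\ge(1-1/n)p|B|$;*

*(b) every line $\Lambda$ with $p|\Lambda\cap\Omega|\ge n^4$ satisfies $|\Lambda\cap R|=(1\pm1/n)p|\Lambda\cap\Omega|$.*

*Proof.* Keep each point of $\Omega$ independently with probability $p$. There are at most $2^{m^2ns}$ nonempty boxes whose largest side has size $s$. By the Chernoff bound, each violates (a) with probability at most $e^{-n^2s/2}$. There are at most $m2^{mn}$ lines, and each violates (b) with probability at most $2e^{-n^2/3}$. These probabilities sum to $o(1)$. ∎

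### B. The Hidden Relay Source

Let $h\ge1$ and $k=\beta-1$. Choose two active users $a,b$ and $2k+1$ helpers. All other active users observe a copy of $Z_b$. The remaining helper, if there is one, observes a constant.

Take $R\subseteq(\{0,1\}^n)^{k+2}$ from Lemma IV.1, with one factor $\{0,1\}^n$ per coordinate and $p=2^{-n/2}$. For each chosen helper $c$, split the other $2k$ chosen helpers into ordered sets $L_c$ and $M_c$ of size $k$. Let $P_c$ be uniform on the samples satisfying

$$(z_a,z_c,z_{L_c})\in R\qquad\text{and}\qquad(z_b,z_c,z_{M_c})\in R .$$

We call $c$ the *relay*. The *hidden source* is the uniform mixture of the $P_c$. The *revealed source* is the same, except that user $a$ also observes the index $c$.

**Theorem IV.2.** *For every $h\ge1$ and $|A|\ge2$, the hidden source has*

$$\underline I=\frac12,\qquad S=C_S=\frac1{2\lceil h/2\rceil}.$$

*The revealed source has $S=C_S=\underline I=1/2$. The realized entropy functions of the two sources differ by $O(\log n)$ w.h.p.*

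The main step is the following lemma, whose proof is in Appendix B.

**Lemma IV.3.** *The hidden source has $C_S\le1/(2\beta)$.*

*Proof of Theorem IV.2.* The last assertion follows from (1). Hence both sources have the same $\underline I$.

For the revealed source, user $a$ announces $c$, and the helpers in $L_c\cup M_c$ broadcast their strings. By Lemma IV.1(b), each of $a$ and $b$ now has at most $2^{n/2+1}$ candidates for $Z_c$. They recover it w.h.p. from $n/2+O(\log n)$ hash bits. Each then sends its own position among the points of $R$ on the appropriate line, using $n/2+O(1)$ bits.

The total length is $(2k+\frac32)n+O(\log n)$, while $H_Z(V)=(2k+2)n+O(1)$. So the revealed source has $S\ge1/2$. Proposition II.1, Theorem III.1 and Lemma IV.3 now give

$$\tfrac12\le S^{\rm rev}\le C_S^{\rm rev}\le\underline I\le\beta S^{\rm hid}\le\beta C_S^{\rm hid}\le\tfrac12 .$$

Equality therefore holds throughout. ∎

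**Example IV.4.** Take two active users and three helpers, so that the source entropy is about $4n$. If the relay is known, the other two helpers disclose everything, and the relay keeps $n/2$ bits undisclosed. The minimum sum-rate is $3.5$.

If the relay is unknown, the transcript looks like that of independent users for as long as everyone keeps somewhat more than $n/4$ bits undisclosed. The first helper to go further may be the relay. The minimum sum-rate rises to $3.75$, and the secrecy capacity is halved.

**Remark IV.5.** This loss is different from the possible looseness of the partition bound for memoryless sources [2]. Here the revealed source attains the partition bound.

## V. Necessity of Multi-stage Successive Omniscience

In this section $A=V$.

### A. Hierarchies

A *hierarchy* $\mathcal H$ is a laminar family of nonempty sets that contains $V$ and all singletons. Each nonsingleton $D\in\mathcal H$ has $k_D\ge2$ children and a *level* $\gamma_D\in(0,1/m)$. We require $\gamma_D>\gamma_{D'}$ whenever $D\subsetneq D'$. The associated entropy function is

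$$H(X)=|X|-\sum_{D\subseteq X}(k_D-1)\gamma_D ,$$

where the sum is over nonsingleton members of $\mathcal H$. For $\gamma>\gamma_V$ different from all levels, let $\mathcal P_\gamma$ consist of the maximal sets among the singletons and the members of level above $\gamma$.

A partition $\mathcal P$ *splits* $D$ if no block of $\mathcal P$ contains $D$. The maximal unsplit members refine $\mathcal P$, so

$$\sum_{C\in\mathcal P}H(C)-H(V)=\sum_{D\text{ split}}(k_D-1)\gamma_D,\qquad\sum_{D\text{ split}}(k_D-1)\ge|\mathcal P|-1 .$$

It follows that $I_V(H)=\gamma_V$, and that $\mathcal P_\gamma$ uniquely minimizes $\sum_{C\in\mathcal P}(H(C)-\gamma)$. Thus the partitions $\mathcal P_\gamma$, followed by $\{V\}$, form the PSP of $H$. Every chain of partitions from the singletons to $\{V\}$ arises in this way.

### B. Every Pointwise Optimal Protocol Follows the PSP

Consider a public-coin protocol and a set $\Omega_C$ of possible observations of $C$. Let $\Omega_C(\tau)\subseteq\Omega_C$ contain the observations consistent with the bits that the users in $C$ sent in the partial transcript $\tau$.

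**Theorem V.1.** *Let $\mathcal H$ be a hierarchy, and let $\Gamma\subset(\gamma_V,1/m)$ be a nonempty finite set containing no level. There are sets $\Omega_D$ of size $2^{nH(D)+o(1)}$, for $D\in\mathcal H$, and a general source $P=\frac12P^*+\frac12P'$ with the following properties.*

*Under $P^*$, we have $Z_D\in\Omega_D$ for all $D\in\mathcal H$, and $H_Z/n\to H$ in probability. Moreover, every pointwise optimal public-coin protocol for $P$ has stopping times $T_\gamma$, $\gamma\in\Gamma$, such that for every $\delta>0$, w.h.p. under $P^*$:*

*(a) $T_\gamma<T_{\gamma'}$ whenever $\gamma>\gamma'$;*

*(b) at time $T_\gamma$, every $C\in\mathcal P_\gamma$ has $|\Omega_C(\tau)|\ge2^{(\gamma-\delta)n}$;*

*(c) at time $T_\gamma$, all but at most one $C\in\mathcal P_\gamma$ satisfy both of the following: $|\Omega_C(\tau)|\le2^{(\gamma+\delta)n}$, and for each $i\in C$, at most $2^{\delta n}$ elements of $\Omega_C(\tau)$ agree with $Z_i$.*

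The proof is in Appendix C. By (b) and (c), each nonexceptional block has disclosed information at rate $H(C)-\gamma$. This is the value $f_\alpha(C)$ of [6] at $\alpha=H(V)-\gamma$. Each of its users also knows $Z_C$ up to $\delta n$ bits, from the block's own broadcasts. The exception allows for a block that only listens, as the second user initially does in [9].

**Remark V.2.** Let $m\ge3$, and let $\mathcal H$ consist of $V$ and the singletons. By (b) and (c), at least $m-1\ge2$ users speak between consecutive stopping times. So the speaker changes at least $|\Gamma|-1$ times. No number of turns depending only on $m$ can therefore give pointwise optimality for all general sources.

## VI. Conclusion

For general sources with $h\ge1$ helpers and vanishing error, two-stage SO guarantees a fraction $1/\lceil h/2\rceil$ of the partition bound, and no protocol can guarantee more. This determines the saving and the secrecy capacity for $h\le2$. For $h\ge3$, the first-order behavior of the entropy densities determines neither. Without helpers, there are sources that force pointwise optimal public-coin protocols through the multi-stage SO given by the PSP, up to one block per stage.

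It remains open to characterize $C_S$ for an individual source with $h\ge3$, to find the exact factor for nonvanishing error, and to make the hard sources explicit.

## Appendix A: Proof of Proposition II.1

**The bound $S\le C_S$.** We may assume $S>0$. Take omniscience protocols with saving $\sigma>0$, and make all their coins public. Each active user applies a public uniformly random function with $\ell=\lfloor(\sigma-\delta)n\rfloor$ output bits to its estimate of $Z_V$.

Fix the coins of the omniscience protocol. Let $w_\tau$ be the total probability of the samples that produce $\tau$, are recovered correctly, and satisfy $P(z)\le2^{-\sigma n-|\tau|}$. The squared probabilities of these samples sum to at most $w_\tau2^{-\sigma n-|\tau|}$.

By the second-moment estimate of leftover hashing, the image of this measure has expected $L_1$-distance at most $(2^{\ell-\sigma n}w_\tau2^{-|\tau|})^{1/2}$ from the uniform measure of the same mass. By the Cauchy–Schwarz and Kraft inequalities, these distances sum to at most $2^{-\delta n/2}$. The remaining samples have probability $o(1)$ on average over the coins.

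**The bound $C_S\le\underline I$.** Consider a key of length $\ell$ and error $\varepsilon\to0$. Fix $\mathcal P\in\Pi_A$ with $q$ blocks, and take one key $K_j$ from each block. Let $Q$ be the product of the block marginals of $P$. Under $Q$, these keys are independent given $(\tau,W)$.

Let $E$ be the event that all $K_j$ equal some value $v$ with $\prod_jQ(K_j=v\mid\tau,W)\le(n2^{-\ell})^q$. Then $Q(E)\le n^q2^{-(q-1)\ell}$. The geometric means of the $q$ probabilities sum over $v$ to at most one. So at most $2^\ell/n$ values $v$ are excluded, and $P(E)\ge1-\varepsilon-1/n$.

Since $\log(P(z)/Q(z))=\sum_CH_z(C)-H_z(V)$, we obtain

$$P\Big[\sum_{C\in\mathcal P}H_Z(C)-H_Z(V)\le(q-1)(\ell-\delta n)\Big]\le\varepsilon+\frac1n+n^q2^{-\delta n}.$$

A union bound over $\Pi_A$ completes the proof. ∎

## Appendix B: Proof of Lemma IV.3

User $b$ can simulate its copies and the constant helper. We therefore keep only the $m=2k+3$ chosen users. Let $\mu$ be the uniform distribution on their strings.

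Suppose, for a contradiction, that there are keys with vanishing error and $\ell\ge(1/(2\beta)+2\delta)n$ for some $\delta>0$. Since $P_c\le hP$, events of probability $o(1)$ under $P$ have probability $o(1)$ under each $P_c$.

**Step 1: Product functions.** Put

$$s=\big\lceil(n^42^{n/2})^{1/\beta}\big\rceil,\qquad\Theta=\frac{2^n}{ns}.$$

We claim that all functions $v_i:\{0,1\}^n\to[0,\Theta]$ with $\mathbb E_\mu v_i\le1$ satisfy

$$\mathbb E_{P_c}\prod_iv_i\ge\prod_i\mathbb E_\mu v_i-\frac4n .\tag{3}$$

Let $\rho=\mathbf 1_R/p$. For $k+2$ such functions, we first show that

$$\mathbb E_\mu\Big[\rho\prod v_i\Big]\ge\prod\mathbb E_\mu v_i-\frac1n.\tag{4}$$

This is trivial if some mean is below $1/n$. Otherwise each $v_i$, once normalized, defines a distribution with all atoms at most $1/s$. Such a distribution is a mixture of uniform distributions on sets of size $s$. Since $ps^{k+1}\ge n^4$, Lemma IV.1(a) gives (4).

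Write $\rho_1,\rho_2$ for the two copies of $\rho$ in the definition of $P_c$. Put

$$G_1(z_c)=\mathbb E_\mu\Big[\rho_1\prod_{i\in L_c\cup\{a\}}v_i\ \Big|\ z_c\Big],\qquad g_1=\prod_{i\in L_c\cup\{a\}}\mathbb E_\mu v_i .$$

Define $G_2,g_2$ in the same way for $M_c\cup\{b\}$. Applying (4) with $v_c\mathbf 1[G_j<g_j]$ in place of $v_c$ gives $\mathbb E_\mu[v_c(g_j-G_j)^+]\le1/n$. Since $g_1,g_2\le1$,

$$G_1G_2\ge g_1g_2-(g_1-G_1)^+-(g_2-G_2)^+ .$$

Hence $\mathbb E_\mu[\rho_1\rho_2\prod_i v_i]\ge\prod_i\mathbb E_\mu v_i-2/n$. Summing over $z_a$ and $z_b$ with Lemma IV.1(b) gives $\mathbb E_\mu[\rho_1\rho_2]=(1\pm1/n)^2$, and (3) follows. Summing along two lines in the same way shows that $P_c(z_u)\ge2^{-n-1}$ for $u\in\{a,b,c\}$.

**Step 2: A normal form.** Fix a value of the public coins for which the error is at most its average. As in [16], let each sender replace its bit by many copies, each flipped independently with probability $1/3$. Everyone continues with the majority value.

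With enough copies, all majorities are correct except with probability $1/n$. Outside that event, the new transcript is a noisy version of the old one, so the error still vanishes. Call the new protocol $\pi$. Every bit of $\pi$ has conditional probability in $[1/3,2/3]$, given the inputs and the earlier bits.

The private coins are independent across users. So the probability of a partial transcript factors as $\prod_iw_i^\tau(z_i)$. Given the inputs and the transcript, the keys are independent, and the law of $K_i$ depends only on $(z_i,\tau)$. We write $P_c(\tau)$ and $\mu(\tau)$ for transcript probabilities under $\pi$, and $\tau_t$ for the first $t$ bits.

**Step 3: Users $a$, $b$ and $c$ cannot disclose much.** Let $u\in\{a,b,c\}$. We show that, w.h.p. under $P_c$,

$$\mu(\tau_t\mid Z_u)\le2n^22^{n-\ell+\delta n}P_c(\tau_t)\qquad\text{for all }t.\tag{5}$$

Under $P_c$, the keys $K_a$ and $K_b$ are independent given $(Z_u,\tau)$. For $u=c$, this holds because both $P_c$ and the transcript probability factor across the two sides of the relay. For $u\in\{a,b\}$, the law of $K_u$ depends only on $(Z_u,\tau)$.

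Let $g(Z_u,\tau)$ be the most likely value of $K_a$ given $(Z_u,\tau)$. By this independence,

$$P_c[K_a\ne g(Z_u,\tau)]\le P_c[K_a\ne K_b]=o(1).$$

Put $\theta=2^{-\ell+\delta n}$. The list $\{g(y,\tau):P_c(Z_u=y\mid\tau)\ge\theta\}$ depends only on $\tau$ and has at most $2^{\ell-\delta n}$ entries. By secrecy, it contains $K_a$ with probability $o(1)$. Thus $P_c(Z_u\mid\tau)<\theta$ w.h.p.

Under $P_c$, the process $1/P_c(Z_u\mid\tau_t)$ is a martingale with respect to $(Z_u,\tau_t)$. Once the posterior reaches $n\theta$, it therefore ends below $\theta$ with conditional probability at most $1/n$. So, w.h.p., $P_c(Z_u\mid\tau_t)\le n\theta$ for all $t$.

Also, $\mu(\tau_t\mid Z_u)/P_c(\tau_t\mid Z_u)$ is a nonnegative martingale of mean one. By the maximal inequality, w.h.p. it never exceeds $n$. Bayes' rule and $P_c(Z_u)\ge2^{-n-1}$ now give (5).

**Step 4: Freezing exposed users.** Define

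$$\psi_i^\tau(z_i)=\frac{\mu(\tau\mid z_i)}{\mu(\tau)}=\frac{w_i^\tau(z_i)}{\mathbb E_\mu w_i^\tau}.$$

This ratio starts at one and changes only when $i$ speaks. It grows by a factor of at most two per bit. User $i$ becomes *exposed*, and remains so, when $\psi_i$ first exceeds $\Theta/2$.

Let $\pi'$ agree with $\pi$, except that an exposed user draws each later bit from the public law $\mu(\cdot\mid\tau)$. The two protocols agree up to and including the first exposure. In $\pi'$, the probability of $\tau$ given $z$ is $\mu(\tau)\prod_i\tilde\psi_i^\tau(z_i)$. Here $\tilde\psi_i\le\Theta$ is $\psi_i$ stopped at exposure.

Write $\mu'$ and $P_c'$ for probabilities under $\pi'$ with inputs from $\mu$ and $P_c$. Under $\mu'$, the inputs are independent given $\tau$, and each bit changes only its sender's posterior. Stop $\pi'$ at the first node where some user is exposed with $\mu'$-posterior probability at least $1/2$. If there is no such node, stop at the leaf.

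Call an event a *product event* if its probability, given the inputs and the stopped transcript $\tau$, has the form $\prod_ie_i^\tau(z_i)$ with $0\le e_i^\tau\le1$. Put $x_i^\tau=\mathbb E_\mu\tilde\psi_i^\tau$, and apply (3) to $v_i=\tilde\psi_i^\tau e_i^\tau/(1+x_i^\tau)$. Summing over stopped transcripts shows that every product event $E$ satisfies

$$P_c'(E)\ge\mu'(E)-\frac4n\sum_\tau\mu(\tau)\prod_i(1+x_i^\tau)=\mu'(E)-\frac{2^{m+2}}n .\tag{6}$$

To see the equality, fix $X\subseteq V$. Then $\mu(\tau)\prod_{i\in X}x_i^\tau$ is the law of the stopped transcript when the users in $X$ follow $\pi'$ on uniform inputs and the others use the public law. It therefore sums to one.

**Step 5: The contradiction.** Let $E_i$ be the event that $i$ is the only exposed user at the stop. Let $E_0$ be the event that the stop is a leaf and nobody is exposed.

At the stop, at most one user has posterior exposure probability at least $1/2$. If none has, the stop is a leaf. Conditional independence gives

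$$\mu'(E_0)+\sum_{i\in V}\mu'(E_i)\ge2^{-m}.\tag{7}$$

We show that every term on the left is $o(1)$.

For $E_i$, take $c=i$ if $i$ is a helper, and any relay $c$ otherwise. Let $E_i^*\subseteq E_i$ also require $P_c(\tau_t)\le n\mu(\tau_t)$ at the time $t$ when $i$ is exposed. Under $\mu$ and $\pi$, the ratio $P_c(\tau_t)/\mu(\tau_t)$ is a nonnegative martingale of mean one. Since $\pi'$ agrees with $\pi$ through the first exposure, $\mu'(E_i\setminus E_i^*)\le1/n$.

On $E_i^*$,

$$\mu(\tau_t\mid Z_i)>\frac\Theta2\mu(\tau_t)\ge\frac{2^n}{2n^2s}P_c(\tau_t).$$

For large $n$ we have $2^{\ell-\delta n}\ge4n^4s$, so this violates (5). The violation occurs while the protocols still agree. Hence $P_c'(E_i^*)=o(1)$. Since $E_i^*$ is a product event, (6) gives $\mu'(E_i)=o(1)$.

On $E_0$, the run is a complete run of $\pi$. For any Boolean function $f$, the event $E_0\cap\{f(K_a)=0,\ f(K_b)=1\}$ is a product event. Its $P_c'$-probability is at most $P_c[K_a\ne K_b]$. Applying (6) and averaging over a uniformly random $f$ gives $\mu'(E_0,\ K_a\ne K_b)=o(1)$.

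Under $\mu'$, the two keys are independent given $\tau$ and $E_0$. So some function $g_0$ satisfies $\mu'(E_0,\ K_a\ne g_0(\tau))=o(1)$. Finally, (6) and secrecy give

$$\mu'(E_0,\ K_a=g_0(\tau))\le P_c[K_a=g_0(\tau)]+o(1)=o(1).$$

Thus $\mu'(E_0)=o(1)$ as well, contradicting (7). ∎

## Appendix C: Proof of Theorem V.1

**Step 1: The source.** Put $\Omega_{\{i\}}=\{0,1\}^n$. For a nonsingleton $D\in\mathcal H$, obtain $\Omega_D$ from the product of its children's sets by Lemma IV.1, with $p_D=2^{-(k_D-1)\gamma_Dn}$. Let $P^*$ be uniform on $\Omega_V$. For arbitrary $X$, let $\Omega_X$ be the product of the sets $\Omega_D$ over the maximal members $D\subseteq X$.

For $i\in X$, every point of $\Omega_{X\setminus\{i\}}$ has $(1+O(1/n))2^{n(H(X)-H(X\setminus\{i\}))}$ extensions in $\Omega_X$. This follows from Lemma IV.1(b), by induction along the members containing $i$. The lemma applies because $H(X)-H(X\setminus\{i\})\ge1/m$. Consequently $P^*(z_X)=2^{-nH(X)+o(1)}$ on $\Omega_X$.

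For $\gamma\in\Gamma$, write $\mathcal P_\gamma=\{C_1,\dots,C_k\}$. Apply Lemma IV.1 to $\prod_j\Omega_{C_j}$ with $p=2^{-(k-1)\gamma n}$. Let $P^\gamma$ be uniform on the resulting relation $R_\gamma$. This is the same construction for a hierarchy in which $V$ has level $\gamma$ and children $C_1,\dots,C_k$.

Let $P'$ be the uniform mixture of the $P^\gamma$. By (1), $H_Z/n\to H$ under $P^*$, and $I_V(H_Z)/n\to\gamma$ under $P^\gamma$, in probability.

**Step 2: The stopping time.** Fix $\gamma$, and let $Q$ be uniform on $\prod_j\Omega_{C_j}$. Put $N_j=|\Omega_{C_j}(\tau)|$ and $M=\prod_jN_j/\max_jN_j$.

Let $T=T_\gamma$ be the first time at which $pM\le n^8$, the protocol ends, or $2mn$ bits have been sent. Initially $pM$ is exponentially large. Under $Q$, a given bit shrinks some $N_j$ by a factor above $n^2$ with probability at most $n^{-2}$. So $pM\ge n^6$ at time $T$, w.h.p. under $Q$.

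Call a box *admissible* if it is obtained from $\prod_j\Omega_{C_j}(\tau_T)$ by shrinking one side by a factor of at most $n$. When $pM\ge n^6$, Lemma IV.1 gives

$$P^\gamma(B)\ge(1-O(1/n))Q(B)\tag{8}$$

for all admissible boxes $B$.

For each $j$, the laws of $(W,\tau_T,Z_{C_j})$ under $P^\gamma$ and $Q$ are therefore at variational distance $o(1)$. Indeed, given $(W,\tau_T)$, an event involving $Z_{C_j}$ is either an admissible box or has conditional $Q$-probability below $1/n$.

**Step 3: Consequences of optimality.** Fix a small $\delta>0$. Under $P^\gamma$, the run is w.h.p. *successful*, meaning that it attains omniscience with $|\tau|\le\log|R_\gamma|-(\gamma-\delta/2)n$.

Let $\Lambda(W,\tau_T)$ be any list of at most $2^{(\gamma-\delta)n}$ strings. For fixed coins, a successful sample is determined by its final transcript and $z_i$. So at most $|R_\gamma|2^{-\delta n/2}$ successful samples have $z_i\in\Lambda$. By Step 2,

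$$Q[Z_i\in\Lambda(W,\tau_T)]=o(1)\qquad\text{for every user }i.\tag{9}$$

For $i\in C_j$, take $\Lambda$ to be the projection of $\Omega_{C_j}(\tau_T)$ on $i$ when $N_j\le2^{(\gamma-\delta)n}$, and empty otherwise. This shows that, w.h.p. under $Q$,

$$N_j\ge2^{(\gamma-\delta)n}\qquad\text{for all }j.\tag{10}$$

Next, consider a leaf with $pM>n^8$. It contains at least $\frac12n^8\max_jN_j$ points of $R_\gamma$. At most $\max_jN_j$ of them are successful, since any one block's observation determines a successful sample. Successful runs also use fewer than $2mn$ bits.

Thus $pM\le n^8$ at time $T$, w.h.p. under $P^\gamma$ and hence under $Q$. Together with (10), this shows that all but the largest $N_j$ are at most $2^{(\gamma+m\delta)n}$.

For a block $C_j$ satisfying this upper bound and for $i\in C_j$, let $\Lambda$ contain the strings $z_i$ shared by more than $2^{(m+1)\delta n}$ elements of $\Omega_{C_j}(\tau_T)$. Let $\Lambda$ be empty if the upper bound fails. Then $|\Lambda|\le2^{(\gamma-\delta)n}$, so $Z_i\notin\Lambda$ w.h.p. by (9). Since $\delta$ is arbitrary, (b) and (c) hold under $Q$.

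**Step 4: Transfer to $P^*$.** Choose $\delta$ so that $\gamma-2\delta$ exceeds every level below $\gamma$. When (10) holds, all sides of an admissible box have size at least $2^{(\gamma-2\delta)n}$.

Apply Lemma IV.1(a) to the members $D$ above $\mathcal P_\gamma$, from the bottom up. Suppose that, for each child of $D$, its set has at least $2^{(\gamma-2\delta)n}$ points in the corresponding part of the box. The hypothesis of the lemma holds because $\gamma_D<\gamma-2\delta$. So $\Omega_D$ retains a fraction at least $(1-1/n)p_D$ of the product of these point sets, which again leaves at least $2^{(\gamma-2\delta)n}$ points.

By Step 1, $|\Omega_D|$ is $(1+O(1/n))p_D$ times the product of the sizes of its children's sets. Hence (8) holds with $P^*$ in place of $P^\gamma$. As in Step 2, the laws of $(W,\tau_T,Z_{C_j})$ under $P^*$ and $Q$ are at distance $o(1)$. This proves (b) and (c).

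The same induction gives $|\Omega_D(\tau_T)|\ge2^{(\gamma-2\delta)n}$ w.h.p. for every member $D$ in or above $\mathcal P_\gamma$. If $\gamma'<\gamma$, then by (c), some such $D$ has $|\Omega_D(\tau)|\le2^{(\gamma'+\delta)n}$ at time $T_{\gamma'}$. These sets only shrink with time. Taking $3\delta<\gamma-\gamma'$ gives (a). ∎
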